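\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\title{\textbf{Saddle Approximation by Riemann Sums}:\\A Short Proof of Warin's Theorem for Convex-Concave Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned payoff is much easier to use in a min--max problem when it is convex in one variable and concave in the other. Saddle networks guarantee this shape by multiplying convex and concave factors of prescribed sign. They rest on a theorem of Warin: under a mixed Monge condition, a continuous convex-concave function on a rectangle is a uniform limit of finite sums of such products, plus a concave marginal.
We give a short, self-contained proof of the full theorem. One averaging makes the function smooth, Taylor's formula writes it as an integral of admissible products, and the Riemann sums of this integral are the approximants.
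The marginal can be taken constant, and the same proof allows a convex variable of any dimension.
\end{abstract}

\section{Introduction}

Zero-sum games, robust optimization and Lagrangian duality all lead to problems
\[
\min_x\max_y f(x,y)
\]
whose tractability comes from the convexity of \(f\) in \(x\) and its concavity in \(y\). A model fitted to \(f\) should therefore have the same two properties. For convexity alone, this is achieved by the input convex networks of Amos, Xu and Kolter \cite{Amos}. Warin's saddle networks \cite{Warin} obtain both properties from products such as \(e(x)a(y)\), with \(e\) convex, \(a\) concave and both nonnegative. The main theorem of \cite{Warin} states that, for scalar \(x\) and \(y\), sums of these products and a concave marginal approximate every continuous convex-concave function with \(\partial_{xx}(-\partial_{yy}f)\ge0\).

The only earlier proof we know is the one in \cite{Warin}. It samples \(f\) on a two-dimensional grid, converts the distributional hypothesis into an inequality for fourth-order differences, and decomposes the matrix of samples in a basis of discrete tents. The factors are then lifted back to functions, their sum is identified with a bilinear interpolant, and the signs of two boundary terms are corrected. The conversion step pairs a distribution with functions that are not smooth and whose supports may reach the boundary, so it implicitly uses a regularization argument as well.

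The objects involved are classical. The representation of concave functions by superposition of tents goes back at least to Blaschke and Pick \cite{BlaschkePick}. Clausing \cite{Clausing} treats more general Green kernels, and Foldes and Major \cite{FoldesMajor} treat concave sequences. The Monge condition is the distributional form, for \(-f\), of Popoviciu's box-\((2,2)\)-convexity \cite{Popoviciu}. Komisarski and Rajba \cite{KomisarskiRajba} give integral representations of box-convex functions. These hold up to pseudo-polynomials with arbitrary coefficient functions, and so do not directly provide the shapes and signs required here. Finally, smoothing by convolution is a standard way to reduce shape conditions to the differentiable case; see \cite{Niculescu} for an instance with a mixed derivative.

We keep Warin's choice of tents as the concave factors, but we regularize at the start, after which none of the discrete steps is needed. For a smooth function \(g\) and \(y\in[0,1]\), Green's formula reads
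\begin{equation}\label{eq:green}
g(x,y)=g(x,0)\,(1-y)+g(x,1)\,y+\int_0^1\bigl(-\partial_{yy}g\bigr)(x,t)\,K(y,t)\,dt,
\end{equation}
where
\[
K(y,t)=\min\{y(1-t),\,t(1-y)\}.
\]
If \(g\ge0\) satisfies the hypotheses of the theorem, every factor in \(x\) on the right of \eqref{eq:green} is nonnegative and convex, and every factor in \(y\) is nonnegative and concave.

This note draws three conclusions from that observation. First, it gives the theorem at full strength, with no regularity assumed beyond continuity and no use of the results cited above. Second, since \(x\) is only a parameter in \eqref{eq:green}, it gives the theorem for a multivariate convex variable. Finally, it recovers the bound on the number of products that is implicit in the original proof.

\section{Theory: Approximation by Convex-Concave Products}

Let \(X,Y\subset\mathbb R\) be compact intervals. We write \(Q=X\times Y\), denote its interior by \(Q^\circ\), and use \(\|\cdot\|_\infty\) for the supremum norm on \(Q\). An \emph{admissible product} is a function \(e(x)a(y)\) with \(e:X\to[0,\infty)\) convex and \(a:Y\to[0,\infty)\) concave. In the notation of \cite{Warin}, these are the products \(e^{cv,+}a^{cc,+}\).

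\begin{theorem}[Warin {\cite[Theorem 1]{Warin}}]\label{thm:main}
Suppose that \(f\in C(Q)\) has the following properties:
\begin{enumerate}
\item \(f(\cdot,y)\) is convex for each \(y\in Y\);
\item \(f(x,\cdot)\) is concave for each \(x\in X\);
\item \(\partial_{xx}(-\partial_{yy}f)\) is a nonnegative distribution, that is,
\[
-\int_Q f\,\partial_{xx}\partial_{yy}\varphi\ \ge\ 0
\qquad\text{for all nonnegative }\varphi\in C_c^\infty(Q^\circ).
\]
\end{enumerate}
Given \(\varepsilon>0\), one can find admissible products \(e_1a_1,\dots,e_Na_N\) and a concave function \(G:Y\to\mathbb R\) with
\[
\sup_{(x,y)\in Q}\Bigl|f(x,y)-\sum_{i=1}^N e_i(x)a_i(y)-G(y)\Bigr|<\varepsilon .
\]
In fact, \(G\) may be taken to be the constant \(\min_Q f\).
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

\begin{remark}\label{rem:dim}
Only \(Y\) has to be an interval. Let \(X\subset\mathbb R^d\) be compact and convex with nonempty interior, and assume condition 3 with \((\xi\cdot\nabla_x)^2\) in place of \(\partial_{xx}\), for every \(\xi\in\mathbb R^d\). The conclusion is unchanged. In the proof, one makes the same substitution and replaces the factor \(\delta^{-2}\) in \eqref{eq:average} by \(\delta^{-d-1}\).
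\end{remark}

The need for the Monge condition is pointed out in \cite[Remark 1]{Warin}. We record the precise statement, which plays no part in the proof of the theorem.

\begin{corollary}[Description of the closure]\label{cor:closure}
A function \(f\in C(Q)\) satisfies the conclusion of Theorem~\ref{thm:main} for every \(\varepsilon>0\) if and only if it satisfies conditions 1--3.
\end{corollary}

\begin{proof}
Only necessity remains to be shown. The three conditions are stable under sums and uniform limits, and the first two clearly hold for admissible products and for \(G\). For the third, let \(e\) be convex, \(a\) concave and \(0\le\varphi\in C_c^\infty(Q^\circ)\). The test function \(\psi(x)=-\int_Y a(y)\,\partial_{yy}\varphi(x,y)\,dy\) is nonnegative because \(a\) is concave. Since \(e\) is convex,
\[
-\int_Q e(x)a(y)\,\partial_{xx}\partial_{yy}\varphi=\int_X e\,\psi''\ge0 .
\]
The choice \(e=1\), \(a=G\) covers the marginal.
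\end{proof}

\section{Conclusion and perspectives}

Formula \eqref{eq:green} gives each hypothesis of Warin's theorem a single role. Convexity in \(x\) makes the two boundary coefficients convex, concavity in \(y\) makes the coefficients of the tents nonnegative, and the Monge condition makes these coefficients convex.

The argument does not depend on the dimension of \(x\), but it does use the concavity of the Green kernel of an interval. The Green kernel of the Laplacian in higher dimension is not concave. The question raised in \cite{Warin} about the expressive power of saddle networks when both variables are multivariate is therefore not settled here.

\begin{thebibliography}{9}

\bibitem{Amos}
B.~Amos, L.~Xu, and J.~Z. Kolter.
Input convex neural networks.
In \emph{Proceedings of the 34th International Conference on Machine Learning}, PMLR 70, pages 146--155, 2017.

\bibitem{BlaschkePick}
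W.~Blaschke and G.~Pick.
Distanzsch\"atzungen im Funktionenraum II.
\emph{Mathematische Annalen}, 77:277--300, 1916.

\bibitem{Clausing}
A.~Clausing.
Disconjugacy and integral inequalities.
\emph{Transactions of the American Mathematical Society}, 260:293--307, 1980.

\bibitem{FoldesMajor}
S.~Foldes and L.~Major.
On the polyhedral cones of convex and concave vectors.
arXiv:1312.0561, 2013.

\bibitem{KomisarskiRajba}
A.~Komisarski and T.~Rajba.
On Popoviciu's concept of convexity for functions of \(d\) variables.
arXiv:2404.13723, 2024.

\bibitem{Niculescu}
C.~P. Niculescu.
A new look at the Hardy--Littlewood--P\'olya inequality of majorization.
arXiv:2104.11605, 2021.

\bibitem{Popoviciu}
T.~Popoviciu.
Sur quelques propri\'et\'es des fonctions d'une ou de deux variables r\'eelles.
\emph{Mathematica (Cluj)}, 8:1--85, 1934.

\bibitem{Warin}
X.~Warin.
Saddle networks: Structure-preserving architectures for convex-concave functions.
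arXiv:2605.28894, 2026.

\end{thebibliography}

\appendix

\section{Appendix: Proof of the approximation theorem}\label{app:proof}

If \(X\) or \(Y\) is a single point, then \(f-\min_Q f\) is itself an admissible product. We may therefore assume that \(Q^\circ\neq\emptyset\). After rescaling \(y\) and subtracting the constant \(G=\min_Qf\), we may also assume that
\[
Y=[0,1],\qquad f\ge0 .
\]
We must show that \(f\) is a uniform limit of finite sums of admissible products.

\subsection{Smoothing lemma}

\begin{lemma}[Shape-preserving averaging]\label{lem:smooth}
The function \(f\) is a uniform limit on \(Q\) of nonnegative functions \(g\in C^\infty(Q)\) that are convex in \(x\), concave in \(y\), and satisfy \(\partial_{xx}(-\partial_{yy}g)\ge0\) at every point of \(Q\).
\end{lemma}

\begin{proof}
Fix a probability density \(\rho\in C_c^\infty(Q^\circ)\), extended by zero to \(\mathbb R^2\). For \(0<\delta<1\) and \(z=(x,y)\in Q\), set
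\begin{equation}\label{eq:average}
g(z)=\int_Q f\bigl((1-\delta)z+\delta w\bigr)\rho(w)\,dw=\int_Q f(v)\,\varphi_z(v)\,dv,
\qquad
\varphi_z(v)=\delta^{-2}\rho\Bigl(\frac{v-(1-\delta)z}{\delta}\Bigr).
\end{equation}
Since \(Q\) is convex, \((1-\delta)z+\delta Q^\circ\subset Q^\circ\). Hence \(g\) is well defined, and \(0\le\varphi_z\in C_c^\infty(Q^\circ)\) even when \(z\) lies on the boundary.

The first integral is an average of nonnegative convex-concave functions of \(z\), so \(g\) is nonnegative and convex-concave. It evaluates \(f\) only within distance \(\delta\operatorname{diam}Q\) of \(z\), so \(\|g-f\|_\infty\to0\) as \(\delta\to0\), by uniform continuity.

The second integral is a smooth function of \(z\in\mathbb R^2\) and can be differentiated under the integral sign. Differentiating \(\varphi_z(v)\) in a coordinate of \(z\) amounts to differentiating it in the same coordinate of \(v\) and multiplying by \(-(1-\delta)\). For \(z\in Q\), condition 3 therefore gives
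\[
\partial_{xx}(-\partial_{yy}g)(z)=-(1-\delta)^4\int_Q f(v)\,\partial_{v_1}^2\partial_{v_2}^2\varphi_z(v)\,dv\ \ge\ 0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take \(g\) as in Lemma~\ref{lem:smooth} with \(\|f-g\|_\infty<\varepsilon/2\), and put \(b=-\partial_{yy}g\). Then \(b\ge0\) and \(\partial_{xx}b\ge0\) on \(Q\).

\medskip
\textbf{Step 1: Taylor's formula.}

We have
\[
g(x,y)=g(x,0)+y\,\partial_yg(x,0)-\int_0^1 b(x,t)\,(y-t)_+\,dt .
\]
Subtract \(y\) times the same identity at \(y=1\). The first derivative cancels, and since \(y(1-t)-(y-t)_+=\min\{y(1-t),t(1-y)\}=K(y,t)\), we obtain \eqref{eq:green}:
\[
g(x,y)=g(x,0)\,(1-y)+g(x,1)\,y+\int_0^1 b(x,t)\,K(y,t)\,dt .
\]

\medskip
\textbf{Step 2: Riemann sums.}

The integrand is uniformly continuous on \(Q\times[0,1]\). So, for large \(m\), the function
\[
g_m(x,y)=g(x,0)\,(1-y)+g(x,1)\,y+\sum_{j=1}^{m}\frac1m\,b\Bigl(x,\frac jm\Bigr)K\Bigl(y,\frac jm\Bigr)
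\]
satisfies \(\|g-g_m\|_\infty<\varepsilon/2\), and hence \(\|f-g_m\|_\infty<\varepsilon\). The factors \(g(\cdot,0)\), \(g(\cdot,1)\) and \(b(\cdot,t)\) are nonnegative and convex. The factors \(1-y\), \(y\) and \(K(\cdot,t)\) are nonnegative and concave, the last being a minimum of two nonnegative affine functions. Thus every term of \(g_m\) is an admissible product.
\end{proof}

\begin{remark}[Number of products]\label{rem:rate}
The theorem makes no claim about \(N\), but the proof in \cite{Warin} bounds the error with \(m+1\) products by the modulus of continuity of \(f\) at \(\sqrt2/m\). A different quadrature in Step 2 recovers the resulting bound on \(N\). Let
\[
\omega(h)=\sup\bigl\{|f(x,y)-f(x,y')|:\ x\in X,\ y,y'\in[0,1],\ |y-y'|\le h\bigr\}.
\]
Then \(N=m+1\) suffices whenever \(\omega(1/m)<\varepsilon\).

To see this, let \(\lambda_0,\dots,\lambda_m\ge0\) be the piecewise affine nodal basis for the points \(t_j=j/m\). In \eqref{eq:green}, replace \(K(y,t)\) by its interpolant in \(t\), which is \(\sum_{j=1}^{m-1}K(y,t_j)\lambda_j(t)\). The result is a sum of \(m+1\) admissible products, because each \(\int_0^1b(x,t)\lambda_j(t)\,dt\) is nonnegative and convex in \(x\). This sum is affine in \(y\) between consecutive nodes. It equals \(g\) at \(y=t_i\), since \(K(t_i,\cdot)\) is its own interpolant. By \eqref{eq:average}, the modulus of continuity of \(g\) in \(y\) is at most \(\omega\), so the sum lies within \(\omega(1/m)\) of \(g\). It remains to choose \(g\) with \(\|f-g\|_\infty<\varepsilon-\omega(1/m)\).
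\end{remark}

\end{document}
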